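\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathrm{B}}

\begin{document}

\title{A Short Proof of the Bound on the Number of BSCs in Arikan Transformations of Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a symmetric binary-input discrete memoryless channel (BIDMC) equivalent to a random switching channel of $n+1$ binary symmetric channels (BSCs). Jiao, Cheng, Tang and Xu bounded the number of BSCs needed to represent each synthetic channel $A_\alpha(W)$ of a polar code, by first expanding the iterated Arikan transformations explicitly. We prove their bound without any expansion, by counting products with commuting factors, and obtain it in a closed form valid for every $n$.
They also gave a lower bound $\varphi(\alpha)/2$, for large $n$, on the average number of outputs sharing a likelihood ratio, when the BSCs are pairwise inequivalent and one is completely noisy. In that setting, with a finite output alphabet, we prove this bound for the average over outputs. For the average over likelihood ratios we prove it up to a term $O(1/n)$, for fixed $\alpha$, and show that this term cannot in general be removed.
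\end{abstract}

\vspace{1ex}
{\noindent\small{\bf Keywords:} BIDMC; polar code; Arikan transformation; likelihood ratio; random switching channel}

\section{Introduction}

Arikan's polar codes \cite{Arikan09} attain the symmetric capacity of every binary-input discrete memoryless channel (BIDMC). A code of length $N=2^k$ over $W$ is designed by ranking the synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^k$. Their output alphabets grow exponentially with $N$, and in practice the ranking is found by density evolution \cite{MT09} or by degrading and upgrading \cite{TV13}. Outputs with equal likelihood ratios can be merged without loss, so it is natural to ask how many outputs survive the merging.

Several works bear on this question when $W$ is symmetric. Wang and Li \cite{WL15} grouped output vectors by their compositions and counted the resulting classes for certain synthetic channels. Goela and Raginsky \cite{GR20} described one polarization step through the decomposition of $W$ into binary symmetric channels (BSCs). Xu, Wiese and Boche \cite{XWB26} tracked such decompositions by Mellin transforms to compute Bhattacharyya parameters. A bound for every $\alpha$ was given by Jiao, Cheng, Tang and Xu \cite[Theorem~9]{JCTX25}; see also their earlier preprint \cite{JCTX25a}. If $W$ is made of $n+1$ BSCs, one of them completely noisy, then the least number of BSCs representing $A_\alpha(W)$ satisfies
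\begin{equation}\label{old}
\phi(A_\alpha(W))\le \frac{2^{b(\alpha)}(2n)^N}{\varphi(\alpha)}+g_\alpha(n),
\end{equation}
where $g_\alpha$ is a polynomial of degree less than $N$, and the integers $b(\alpha)$ and $\varphi(\alpha)$ are recalled in Section~\ref{sec4}. Their proof builds an algebra of two operations on crossover probabilities, expands the iterated transformations with all their weights, merges equivalent terms and counts those that remain.

In this paper we prove, for every $n\ge0$ and every symmetric $W$ with $\phi(W)\le n+1$, that
\begin{equation}\label{new}
\phi(A_\alpha(W))\le \frac{2^{b(\alpha)}(2n+2N)^N}{\varphi(\alpha)} .
\end{equation}
Expanding the power gives (\ref{old}) with an explicit $g_\alpha$. The proof looks only at which values occur, and ignores their weights. One Arikan transformation multiplies biases and the other multiplies likelihood ratios, so a run of either produces products of a fixed number of commuting factors. If a likelihood ratio and its inverse are treated as unrelated factors until the run ends, a single binomial coefficient counts the products in both cases. The whole argument is Lemma~\ref{rules}, Lemma~\ref{run} and the short induction in Theorem~\ref{main}.

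The two product rules are the classical check-node and variable-node rules \cite{Arikan09}, \cite[Chapter~4]{RU08}, and we include their proof. Counting by compositions appears in \cite{WL15} and \cite{JCTX25}. The constant $\varphi(\alpha)$ and the induction over the runs of $\alpha$ come from \cite{JCTX25}. Our contribution is the direct count, which replaces the expansions, and the closed form (\ref{new}).

Theorem~9 of \cite{JCTX25} also asserts that, for large $n$, the average number of outputs with the same likelihood ratio is at least $\varphi(\alpha)/2$. This needs a qualification. We prove it as stated when the average is taken over outputs. The proof in \cite{JCTX25} averages over likelihood ratios, and for that average the exact inequality is false for $\alpha=00$; we prove it with an error term $O(1/n)$.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} gives the product rules and, as a by-product not needed later, a short derivation of the expansions in \cite[Theorems~6 and~7]{JCTX25}. Section~\ref{sec4} proves (\ref{new}) and the bounds on the averages, and Section~\ref{sec5} concludes.

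\section{Binary-Input Discrete Memoryless Channels}\label{sec2}

Write $[n]=\{0,\ldots,n-1\}$ and $\overline{\varepsilon}=1-\varepsilon$. Let $W$ be a BIDMC with transition probabilities $W(y|x)$ and uniform input $x\in\mathbb{F}_2$. Outputs of probability zero are always discarded. The \emph{likelihood ratio} and the \emph{bias} of an output $y$ are
\[
L(y)=\frac{W(y|0)}{W(y|1)}\in[0,\infty],\qquad
d(y)=\frac{W(y|0)-W(y|1)}{W(y|0)+W(y|1)}\in[-1,1].
\]
Each determines the other, and inverting $L$ changes the sign of $d$. With $\Pr(y)=(W(y|0)+W(y|1))/2$ we have
\begin{equation}\label{post}
W(y|x)=\Pr(y)\big(1+(-1)^xd(y)\big).
\end{equation}
We consider only channels for which $L$ takes finitely many values, and denote the number of these values by $s(W)$.

As in \cite{JCTX25}, two channels are \emph{equivalent}, written $W\cong W'$, if their biases have the same law, and $W$ is \emph{symmetric} if $d$ and $-d$ have the same law. Let $\B(\varepsilon)$ be the BSC with crossover probability $\varepsilon$. The \emph{random switching channel} (RSC) $\sum_jq_j\B(\varepsilon_j)$ uses $\B(\varepsilon_j)$ with probability $q_j$ and reveals $j$ to the receiver. Its $j$th term puts mass $q_j/2$ on each of the biases $\pm(1-2\varepsilon_j)$. Hence a symmetric $W$ satisfies
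\begin{equation}\label{rsc}
W\cong\sum_t\Pr(|d|=t)\,\B\Big(\frac{1-t}{2}\Big),
\end{equation}
and the least number $\phi(W)$ of BSCs in an RSC equivalent to $W$ is the number of values of $|d|$. Each nonzero value of $|d|$ corresponds to two likelihood ratios and the value $0$ to one, so
\begin{equation}\label{half}
2\phi(W)-1\le s(W)\le 2\phi(W).
\end{equation}

\section{Arikan Transformations of BIDMCs}\label{sec3}

\subsection{Definition and Product Rules}

The Arikan transformations $A_0=A_0(W_0,W_1)$ and $A_1=A_1(W_0,W_1)$ of two BIDMCs are defined, for $u,x\in\mathbb{F}_2$, by
\begin{align*}
A_0(y_0,y_1|u)&=\tfrac12\sum_{x\in\mathbb{F}_2}W_0(y_0|u+x)W_1(y_1|x),\\
A_1(y_0,y_1,u|x)&=\tfrac12W_0(y_0|u+x)W_1(y_1|x).
\end{align*}

\begin{lemma}\label{rules}
The outputs of $A_0$ and of $A_1$ satisfy, respectively,
\begin{equation}\label{prod}
d(y_0,y_1)=d(y_0)d(y_1),\qquad L(y_0,y_1,u)=L(y_0)^{(-1)^u}L(y_1).
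\end{equation}
The triples $(y_0,y_1,u)$ of probability zero are those for which the last product has factors $0$ and $\infty$. If $W_0$ and $W_1$ are symmetric, so are $A_0$ and $A_1$.
\end{lemma}

\begin{proof}
The rule for $L$ and the claim about probability zero are read off from the definition of $A_1$. Put $d_i=d(y_i)$. Substituting (\ref{post}) into the definition of $A_0$ gives
\[
A_0(y_0,y_1|u)=\Pr(y_0)\Pr(y_1)\big(1+(-1)^ud_0d_1\big).
\]
Thus the output of $A_0$ has bias $d_0d_1$, with $d_0$ and $d_1$ independent, and $A_0$ inherits symmetry. The output $(y_0,y_1,u)$ of $A_1$ has probability $\frac12A_0(y_0,y_1|u)$. So for symmetric $W_0$ and $W_1$ the triples $(d_0,d_1,u)$ and $(-d_0,-d_1,u)$ have the same law. They give inverse likelihood ratios, and hence $A_1$ is symmetric.
\end{proof}

\subsection{Arikan Transformations $\Delta_m(W)$ and $\nabla_m(W)$}

This subsection is not used in Section~\ref{sec4}. It shows that Lemma~\ref{rules} also gives the weights, by the usual argument of density evolution. Let $\Delta_1(W)=\nabla_1(W)=W$ and
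\[
\Delta_{m+1}(W)=A_0(\Delta_m(W),W),\qquad \nabla_{m+1}(W)=A_1(\nabla_m(W),W).
\]
Below, $r$ and the entries of $e=(e_i)_{i\in[n]}$ and $f=(f_i)_{i\in[n]}$ are nonnegative integers, $|z|=\sum_i|z_i|$, and products run over $i\in[n]$.

\begin{theorem}\label{expand}
Let $W\cong q_n\B(1/2)+\sum_{i\in[n]}q_i\B(\varepsilon_i)$ with $0<\varepsilon_i<1$ and $q_n\ge0$, and let $m\ge1$. Then
\begin{align*}
\Delta_m(W)&\cong(1-\overline{q_n}^{\,m})\B\Big(\frac12\Big)
+\sum_{|e|=m}\binom{m}{e}\Big(\prod q_i^{e_i}\Big)\B\Big(\frac{1-\prod(1-2\varepsilon_i)^{e_i}}{2}\Big),\\
\nabla_m(W)&\cong\sum_{r+|e|+|f|=m}\binom{m}{r,e,f}q_n^r
\Big(\prod(q_i\overline{\varepsilon_i})^{e_i}(q_i\varepsilon_i)^{f_i}\Big)
\B\Big(\frac{1}{1+\prod(\overline{\varepsilon_i}/\varepsilon_i)^{e_i-f_i}}\Big).
\end{align*}
Consequently
\[
\phi(\Delta_m(W))\le\binom{n+m-1}{m}+1,\qquad
\phi(\nabla_m(W))\le1+\sum_{\omega=1}^m2^{\omega-1}\binom{n}{\omega}\sum_{j=\omega}^m\binom{j-1}{\omega-1},
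\]
where the inner sum equals $\binom m\omega$. If $q_n=0$, the $1$ may be dropped from the first bound, and only $j\equiv m\pmod 2$ is needed in the second.
\end{theorem}

\begin{proof}
By Lemma~\ref{rules} and its proof, the bias of $\Delta_m(W)$ is a product of $m$ independent copies of the bias of $W$. The first formula follows from (\ref{rsc}) and the multinomial theorem, and counting its terms gives the first bound.

For a symmetric channel $V$, let $\Lambda(V)$ be distributed as $L$ given the input $0$. By (\ref{post}) and symmetry, $1/L$ given the input $1$ has this law too. So the law of $|d|$ does not depend on the input, and (\ref{rsc}) becomes
\[
V\cong\sum_\lambda\Pr(\Lambda(V)=\lambda)\,\B\big(1/(1+\lambda)\big).
\]
Now give $A_1(V,W)$ the input $0$ and condition on $u$. Then $y_0$ and $y_1$ are independent outputs for the inputs $u$ and $0$, so the two factors of $L$ in (\ref{prod}) are independent copies of $\Lambda(V)$ and $\Lambda(W)$. Hence $\Lambda(\nabla_m(W))$ is a product of $m$ independent copies of $\Lambda(W)$. The law of $\Lambda(W)$ puts masses $q_n$, $q_i\overline{\varepsilon_i}$, $q_i\varepsilon_i$ on $1$, $\overline{\varepsilon_i}/\varepsilon_i$, $\varepsilon_i/\overline{\varepsilon_i}$, and the multinomial theorem gives the second formula.

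Each BSC in that formula depends, up to equivalence, only on $\pm z$, where $z=e-f$. Here $|z|\le m$, and $|z|\equiv m\pmod2$ if $r=0$. There are $2^\omega\binom n\omega\binom{j-1}{\omega-1}$ integer vectors $z$ with $\omega\ge1$ nonzero entries and $|z|=j$, which gives the second bound.
\end{proof}

To recover the notation of \cite[Theorems~6 and~7]{JCTX25}, put $a_i=|e_i-f_i|$ and $b_i=\min\{e_i,f_i\}$, and average the weights of the terms $(e,f)$ and $(f,e)$.

\section{Synthetic Channels in Polar Codes}\label{sec4}

For a binary word $\sigma$ and a letter $a\in\{0,1\}$, put
\[
A_\emptyset(W)=W,\qquad A_{\sigma a}(W)=A_a(A_\sigma(W),A_\sigma(W)).
\]
The polar code of length $2^k$ has the synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^k$. By Lemma~\ref{rules} they are symmetric whenever $W$ is.

\subsection{Arikan Transformations $A_{0^l}(W)$ and $A_{1^l}(W)$}

\begin{lemma}\label{run}
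Let $W$ be symmetric, $a\in\{0,1\}$, $l\ge1$ and $m=2^l$. Then
\[
\phi(A_{a^l}(W))\le\frac{2^{a(m-1)}}{m!}\big(\phi(W)+m-1\big)^m .
\]
\end{lemma}

\begin{proof}
A product of $m$ commuting factors from a set of size $r$ is determined by the multiset of its factors, so it takes at most $\binom{r+m-1}{m}$ values. We also use $\binom{t}{m}\le t^m/m!$. Put $p=\phi(W)$.

By (\ref{prod}), each value of $|d|$ for $A_{0^l}(W)$ is a product of $m$ values of $|d|$ for $W$. Taking $r=p$ settles the case $a=0$.

The likelihood ratios of a symmetric channel are closed under inversion. So by (\ref{prod}), each likelihood ratio of $A_{1^l}(W)$ is a product of $m$ likelihood ratios of $W$, in which $0$ and $\infty$ do not both occur. By (\ref{half}) there are at most $2p$ possible factors, and
\[
2\phi(A_{1^l}(W))\le\binom{2p+m-1}{m}+1\le\binom{2p+m}{m}\le\frac{2^m(p+m-1)^m}{m!},
\]
where the last step uses $m\ge2$.
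\end{proof}

\subsection{Number of BSCs in Arikan Transformations}

Let $b(\alpha)$ be the integer with binary expansion $\alpha$, and $b(\emptyset)=0$. A nonempty word can be written uniquely as $\alpha=\sigma a^l$, where $l\ge1$ and $\sigma$ does not end in $a$. With $m=2^l$ we have
\begin{equation}\label{rec}
b(\alpha)=m\,b(\sigma)+a(m-1),\qquad \varphi(\alpha)=m!\,\varphi(\sigma)^m,
\end{equation}
where the second equation, together with $\varphi(\emptyset)=2$, is the definition of $\varphi$ in \cite{JCTX25}.

\begin{theorem}\label{main}
Let $n,k\ge0$, $\alpha\in\{0,1\}^k$ and $N=2^k$. For every symmetric BIDMC $W$ with $\phi(W)\le n+1$,
\[
\phi(A_\alpha(W))\le\frac{2^{b(\alpha)}(2n+2N)^N}{\varphi(\alpha)}.
\]
In particular, (\ref{old}) holds with $g_\alpha(n)=2^{b(\alpha)}\big((2n+2N)^N-(2n)^N\big)/\varphi(\alpha)$, a polynomial of degree $N-1$.
\end{theorem}

\begin{proof}
Put $\kappa_\alpha=2^{b(\alpha)+N}/\varphi(\alpha)$. We prove $\phi(A_\alpha(W))\le\kappa_\alpha(n+N)^N$, for all $n$ and $W$, by induction on the length of $\alpha$. For the empty word this is the assumption on $W$.

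Let $\alpha=\sigma a^l$ as above, and put $K=N/m$. The induction hypothesis for $\B(1/2)$ and $n=0$ gives $1\le\kappa_\sigma K^K$. The hypothesis for $W$ therefore gives
\[
\phi(A_\sigma(W))+m-1\le\kappa_\sigma\Big((n+K)^K+\big(K(m-1)\big)^K\Big)\le\kappa_\sigma(n+N)^K .
\]
Applying Lemma~\ref{run} to $A_\sigma(W)$ and then using (\ref{rec}), we obtain
\[
\phi(A_\alpha(W))\le\frac{2^{a(m-1)}\kappa_\sigma^m}{m!}(n+N)^N=\kappa_\alpha(n+N)^N. \qedhere
\]
\end{proof}

\subsection{Number of Outputs with the Same Likelihood Ratio}

Suppose that $A_\alpha(W)$ has $M<\infty$ outputs. Equality of likelihood ratios divides them into $s=s(A_\alpha(W))$ classes, of sizes $c_1,\ldots,c_s$. The class size can be averaged over likelihood ratios or over outputs, which gives
\[
\rho=\frac1s\sum_ic_i=\frac Ms\qquad\text{and}\qquad\mu=\frac1M\sum_ic_i^2 .
\]

\begin{theorem}\label{avg}
Let $n,k\ge1$, $\alpha\in\{0,1\}^k$ and $N=2^k$. Let $W\cong\sum_{j\in[n+1]}q_j\B(\varepsilon_j)$ have a finite output alphabet, with all $q_j>0$ and $0\le\varepsilon_0<\cdots<\varepsilon_n=1/2$. Then
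\begin{enumerate}
\item $\displaystyle\rho\ge\frac{\varphi(\alpha)}{2}\Big(\frac{2n-1}{2n+2N}\Big)^N$, which is $\varphi(\alpha)/2-O(1/n)$ for fixed $\alpha$;
\item $\mu\ge\varphi(\alpha)/2$ for all $n$ beyond a threshold depending only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call an output \emph{ordinary} if $0<L<\infty$. The channel $W$ has at least $2n-1$ ordinary outputs. By Lemma~\ref{rules}, each ordered pair of ordinary outputs of a channel yields $2^a$ ordinary outputs of its transformation $A_a$. Hence $M\ge2^{b(\alpha)}(2n-1)^N$. Since $s\le2\phi(A_\alpha(W))$, part 1 follows from Theorem~\ref{main}.

For part 2 we find one large class. Write $\alpha=\sigma a$ and let $A_\sigma(W)$ have $T$ outputs, so that $M\le2T^2$. The channel $W$ has an output with $L=1$, and by (\ref{prod}) $A_\sigma(W)$ has one too, say $y^*$. If $a=0$, the $T$ outputs $(y^*,y)$ all have $L=1$. If $a=1$, each ordinary $y$ gives an output $(y,y,1)$ with $L=1$, and each other $y$ gives an output $(y,y,0)$ with $L\in\{0,\infty\}$. In both cases some class has size at least $T/3\ge\sqrt{M/18}$.

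Now $\mu=\rho+\frac1M\sum_i(c_i-\rho)^2$, so we may assume $\rho<\varphi(\alpha)/2$. Since $M\ge(2n-1)^N$, the large class alone contributes at least $1/18-o(1)$ to the last term as $n\to\infty$. By part 1, $\mu\ge\varphi(\alpha)/2+1/18-o(1)$, where the error is bounded in terms of $\alpha$ and $n$ only.
\end{proof}

The error term in part 1 cannot in general be removed. Take $\alpha=00$, for which $\varphi(\alpha)/2=192$. Let $W$ have the $2n+1$ outputs with biases $0$ and $\pm1/p_j$, $j\in[n]$, where the $p_j$ are distinct primes. By (\ref{prod}) and unique factorization, $s=2\binom{n+3}{4}+1$, while $M=(2n+1)^4$. Thus
\[
\rho=192\cdot\frac{16n^4+32n^3+24n^2+8n+1}{16n^4+96n^3+176n^2+96n+192}=192-\frac{768}{n}+O(n^{-2}),
\]
and $\rho<192$ for every $n$. The strict inequality persists if $\B(1/2)$ is given two outputs, so that $M=(2n+2)^4$. The last assertion of \cite[Theorem~9]{JCTX25} must therefore be read either asymptotically, as in part 1, or as a statement about $\mu$, as in part 2.

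\section{Conclusions}\label{sec5}

For a symmetric BIDMC, the number of BSCs in a synthetic channel can be bounded without computing their weights. A run of equal Arikan transformations forms products of commuting factors, and counting multisets gives the factorials in $\varphi(\alpha)$. This proves the bound of Jiao, Cheng, Tang and Xu in a closed form valid for all $n$. Under the assumptions of Theorem~\ref{avg}, their lower bound on the number of outputs sharing a likelihood ratio follows for large $n$ when averaged over outputs, and up to $O(1/n)$ when averaged over likelihood ratios.

\end{document}
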